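# What Self-Loop Padding Costs: Nearly Tight Symbol Bounds for Learning Mealy Machines with Six or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger showed that a teacher can make $L^{\#}$ spend arbitrarily many input symbols on a fixed Mealy machine by padding short counterexamples with self-loops. We determine, up to logarithmic factors, what such padding costs the best learner. Fix a number $k\ge 6$ of inputs and let the target have at most $n$ states. We present a randomized learner that uses $\mathcal O(n^{k+1}\log n)$ input symbols in expectation against every padding teacher, however long the counterexamples are. It poses at most $n$ equivalence queries and $\mathcal O(n^2)$ expected output queries. Conversely, padding forces $\Omega(n^{k+1}/\log n)$ expected symbols from every learner that poses at most $n^{k-1}$ hypotheses of at most $n$ states. The construction also gives a general lower bound that contains the counterexample length $m$. A learner that poses at most $n$ such hypotheses needs $\Omega(nm/\log n)$ symbols when $Cn\log n\le m\le n^k$, where $C$ depends only on $k$.

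## 1 Introduction

In active automata learning, a learner reconstructs a state machine by experimenting with it. In Angluin's framework [2], adapted to Mealy machines, a teacher answers two kinds of questions.

**Output queries.** The learner supplies an input word and receives the outputs of the target.

**Equivalence queries.** The learner supplies a hypothesis. The teacher accepts it or returns a counterexample.

Let the target have $n$ states and $k$ inputs, and let $m\ge n$ bound the length of the counterexamples. The $L^{\#}$ algorithm [16] poses $\mathcal O(kn^2+n\log m)$ output queries. Their total length, called the symbol complexity, is

$$\mathcal O(kmn^2+nm\log m).$$

Kruger [11] studied whether the dependence on $m$ can be avoided. Her teacher takes a short counterexample and inserts inputs on which the target stays in its current state. With at least six inputs, this padding forces strategic $L^{\#}$ to use $\Omega(kmn^2)$ symbols for arbitrarily large $m$. She proposes to try the construction on other algorithms, and leaves open a lower bound with $m$ for all learners.

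In her example, the padding is written with inputs reserved for that purpose, so a learner could guess these inputs and erase them. In general, an input may be idle in one state and essential in the next, and the learner does not see where the state changes. This leads to our question: *how many symbols can self-loop padding force from a learner that is prepared for it?*

For fixed $k\ge6$ the answer is $n^{k+1}$, up to logarithmic factors. We prove two results.

1. **Padding has a ceiling.** A randomized preprocessing step lets $L^{\#}$ learn from every padding teacher with $\mathcal O(n^{k+1}\log n)$ expected symbols and $\mathcal O(n^2)$ expected output queries (Theorem 3.8). Neither bound contains $m$.
2. **Padding nearly reaches the ceiling.** For fixed $k\ge3$, large $n$ and $m\ge n+h$, every learner that poses $e$ hypotheses of at most $h$ states needs at least
$$c_0\cdot\frac{n\cdot\min\{m,n^k\}}{\log n}-h(e+n)$$
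expected symbols against some padding teacher (Theorem 4.2). Here $c_0>0$ depends only on $k$.

Without padding, $\mathcal O(kn^3)$ symbols suffice. Self-loops therefore move the number of inputs into the exponent. With six inputs, the cost rises from $\mathcal O(n^3)$ to about $n^7$.

**Related work.** Balcázar et al. [3] proved a general query lower bound, which Kruger, Garhewal and Vaandrager [12] improved. These general bounds do not grow with $m$, and the bounds in [11] that do are specific to $L^{\#}$. We know of no earlier published symbol lower bound that grows with $m$ and applies to all learners. TTT [7], lazy partition refinement [6] and $L^{\#}_Z$ [11] limit the use of long witnesses, but they still execute queries whose length grows with $m$. Shortening failing inputs by trial deletions is standard in testing [9, 17].

Our first step discards all but $\mathcal O(n^k)$ symbols of a word without any query. This is essentially known from the theory of $\mathcal R$-trivial languages, where the relevant congruence classes have representatives of binomially bounded length [4, 10, 13]. The tree we use is the iterated left basic factorization, as in the R-trees of Almeida and Zeitoun [1]. Our binary search follows Rivest and Schapire [15]. Running $L^{\#}$ on counterexamples of length $n^k$ only gives the bound $\mathcal O(n^{k+2})$, and the new part of the algorithm removes almost all of the extra factor $n$. The lower bound nests combination locks in the style of Moore [14], built from string-matching automata [8] and de Bruijn words [5]. As in [3, 11], equivalence queries are charged against output queries.

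**Approach.** Section 2 defines the model. Section 3 presents the learner, and Section 4 proves the lower bounds. The proofs for Section 3 are in Appendix A.

## 2 Preliminaries

Logarithms have base 2. Constants hidden in asymptotic notation may depend on $k$.

### 2.1 Mealy Machines and the Learning Game

**Definition 2.1.** A *Mealy machine* $\mathcal M=(Q,I,O,q_0,\delta,\lambda)$ consists of finite sets of states, inputs and outputs, an initial state $q_0$, and total functions $\delta\colon Q\times I\to Q$ and $\lambda\colon Q\times I\to O$.

We write $|\mathcal M|$ for the number of states and $\lambda^{\mathcal M}(w)$ for the output word produced by $w\in I^*$ from the initial state. A *counterexample* for a hypothesis $\mathcal H$ is a word $w$ with $\lambda^{\mathcal H}(w)\ne\lambda^{\mathcal M}(w)$.

The game ends when the teacher accepts a hypothesis equivalent to the target $\mathcal M$. Learners may be randomized, but must finish with probability 1. An output query $w$ costs $|w|$ symbols, and reading a counterexample is free. Throughout, $n$ is an upper bound on $|\mathcal M|$ and $k=|I|$.

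We use two known results.

**Lemma 2.2 (Moore [14]).** *Two inequivalent states of a machine with $h$ states are separated by a word of length less than $h$. Hence every incorrect hypothesis $\mathcal H$ has a counterexample of length less than $n+|\mathcal H|$.*

**Theorem 2.3 ([16, Theorems 3.14 and 3.15]).** *Suppose all counterexamples have length at most $m$, where $m\ge n$. Strategic $L^{\#}$ learns the target with $\mathcal O(kn^2+n\log m)$ output queries and $\mathcal O(kmn^2+nm\log m)$ input symbols. It poses at most $n$ equivalence queries, including the accepted one.*

We let $L^{\#}$ choose shortest available witnesses. It knows neither $n$ nor $m$. Its hypotheses have at most $n$ states, because their states represent pairwise inequivalent states of the target.

### 2.2 Padded Counterexamples

**Definition 2.4.** A counterexample for $\mathcal H$ is *short* if its length is less than $n+|\mathcal H|$. A counterexample is *padded* if it arises from a short counterexample by inserting zero or more inputs, each labelling a self-loop of $\mathcal M$ at the state where it is inserted. A *padding teacher* returns only padded counterexamples.

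The target is unrestricted, and a padding teacher can always answer by Lemma 2.2. The teacher behind Theorems 5.2 and 5.3 of [11] is a padding teacher.

Adapting the notation of [11], we write $\#inp\_symb(A,n,k,m)$ for the expected number of symbols used by learner $A$ in the worst case. The worst case ranges over all targets with at most $n$ states and $k$ inputs, and all padding teachers whose counterexamples have length at most $m$. We allow $m=\infty$. The number $\#equiv(A,n,k,m)$ of equivalence queries is defined in the same way.

## 3 Removing the Padding

We place a procedure between the teacher and $L^{\#}$. It turns a padded counterexample into one of length $\mathcal O(n^{k-1})$ at an expected cost of $\mathcal O(n^k\log n)$ symbols. Section 3.1 arranges the positions of a word in a tree, and Section 3.2 explains the main obstacle. Section 3.3 gives the procedure, and Section 3.4 its complexity. In this section $k\ge6$ is fixed.

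### 3.1 Definitions and Factorization Trees

Fix a hypothesis $\mathcal H$. Let $\mathcal P$ be the deterministic automaton that runs $\mathcal M$ and $\mathcal H$ side by side and enters an absorbing state $\bot$ when their outputs first differ. A word is a counterexample exactly if it leads $\mathcal P$ to $\bot$. The learner does not know $\mathcal P$.

Fix a word $w$. For a set $A$ of positions, let $w_A$ be the corresponding subsequence of $w$. We write $A_{\le p}$, $A_{<p}$ and $A_{>p}$ for the indicated parts of $A$.

**Definition 3.1.** The set $A$ is *good* if $w_A$ is a counterexample. A position $p\in A$ is a *change of $A$* if the subsequences at $A_{<p}$ and $A_{\le p}$ lead $\mathcal P$ to different states. We write $T$ for the set of changes of $\{1,\dots,|w|\}$.

One output query of length $|A|$ decides whether $A$ is good.

**Lemma 3.2.** *If $T\subseteq A$, then the changes of $A$ are exactly the positions in $T$, and $A$ is good if and only if $w$ is a counterexample.*

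The *factorization tree* of $w$ is a binary tree whose nodes are the positions of $w$. The empty word has the empty tree. Otherwise, write $w=uav$, where $a\in I$ and $ua$ is the shortest prefix that contains every symbol of $w$. The root is the position of this $a$. Its left and right subtrees are the trees of $u$ and $v$. For example, the tree of $001011$ has root 3, and its subtrees are those of $00$ and $011$. The tree is computed without queries.

Every node counts as its own ancestor. A set of nodes is *closed* if it contains all ancestors of its elements, and $\mathrm{cl}(T)$ is the least closed set containing $T$. For a closed set $D$ and an integer $d\ge1$, define

$$\mathrm{Near}(D,d)=\{p \mid p\text{ has fewer than } d \text{ ancestors outside } D\}.$$

**Lemma 3.3.** $|\mathrm{cl}(T)|\le k|T|$.

**Lemma 3.4.** $|\mathrm{Near}(D,d)|\le |D|\,d^{k-1}+(d-1)^k$.

In particular, the set $\mathrm{Top}(w,K)=\mathrm{Near}(\emptyset,K+1)$ has at most $K^k$ elements, and it contains $T$ whenever $k|T|\le K$.

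### 3.2 Motivation for Certificates

It is tempting to delete parts of $\mathrm{Top}(w,K)$ and keep every deletion that leaves a counterexample. However, a deletion may remove a change and still leave a counterexample. The new word then follows another path through $\mathcal P$, possibly with a state change at every symbol. The bound on the number of changes is lost, and the answer to the query does not reveal this.

We could instead test every position after the original prefix that precedes it. That is safe, but each test may cost $K^k$ symbols. We will therefore work on shortened words provisionally, and check a small sample of the conclusions on longer words. These conclusions have the following form.

A *certificate for $A$* is a pair $(p,V)$, with $p\in A$ and $V\subseteq A_{>p}$, such that exactly one of $A_{<p}\cup V$ and $A_{\le p}\cup V$ is good. The word $w_V$ then separates the states before and after $p$, so $p$ is a change of $A$. Two queries check a certificate.

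A disagreement between a set and one of its subsets yields a certificate at a deleted position.

**Lemma 3.5.** *Let $B\subseteq A$ and $V\subseteq A_{>q}$. Suppose exactly one of $A_{\le q}\cup V$ and $B_{\le q}\cup V$ is good. A procedure $\mathrm{Search}(A,B,q,V)$ finds a certificate $(p,V')$ for $A$ with $p\notin B$. It poses $\mathcal O(1+\log|A|)$ queries, each of length at most $|A|$.*

### 3.3 Main Loop

Let $K\ge32$ be a power of two. For $j\ge0$, set

$$r_j=2^{2^j},\qquad d_j=2K/r_j,\qquad z=(k+2)\log K.$$

Let $J$ be the least $j\ge1$ with $r_j^{\,k-1}\ge K$.

A call $\mathrm{Refine}(A,j)$ in Algorithm 1 keeps a closed set $D$ as an estimate of $\mathrm{cl}(T)$, and works with the positions near $D$. Each certificate found outside this neighbourhood adds $d_j$ nodes to $D$. If $D$ grows to size $2K$ although $|\mathrm{cl}(T)|\le K$, then at least half of the certificates lie outside $T$. The call then hands a random sample of them to its caller.

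**Algorithm 1** Shortening a word with few changes

```
procedure Shorten(w, K)            ▷ requires that Top(w, K) is good
    Refine(Top(w, K), 1)
    return fail

procedure Refine(A, j)
 1  D ← ∅;  C ← empty list
 2  repeat r_j times
 3      B ← A ∩ Near(D, d_j)
 4      if B is not good then (q, V) ← (|w|, ∅)
 5      else if j = J then stop all calls; Shorten returns w_B
 6      else
 7          Z ← Refine(B, j+1)
 8          if every entry of Z is a certificate for A then return Z
 9          (p, V) ← an entry of Z that is not a certificate for A
10          q ← an element of {p−1, p} such that exactly one of
                A_{≤q} ∪ V and B_{≤q} ∪ V is good
11      (p', V') ← Search(A, B, q, V);  append (p', V') to C
12      add to D the d_j highest ancestors of p' that are outside D
13  return z entries of C, drawn independently and uniformly
```

**Lemma 3.6.** *Algorithm 1 poses $\mathcal O(K)$ output queries with $\mathcal O(K^k\log K)$ symbols in total. It either fails or returns a counterexample of length at most $3(2K)^{k-1}$. If $k|T|\le K$, it fails with probability at most $\frac12K^{-k-1}$.*

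Two issues remain. The learner does not know $n$, which we handle by doubling a guess $N$. Moreover, a padded counterexample has few state changes in $\mathcal M$, but may have many in $\mathcal H$. In that case, $\mathcal H$ often moves while $\mathcal M$ stands still. Any such position exposes an error of a minimal $\mathcal H$, and sampling finds an early one.

**Algorithm 2** Processing a padded counterexample

```
procedure Unpad(H, w)
    minimize H
    for N = 1, 2, 4, ... do                              ▷ round N
        K ← least power of two with K ≥ 4kN;  z ← (k+2) log K
        if H changes state at most 2N times along w then
            w is the only candidate
        else repeat z times
            draw p uniformly from the first 2N positions
                at which H changes state
            y ← a shortest word separating the states of H
                before and after p
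            add w[1..p−1]·y and w[1..p]·y as candidates
        if Top(w', K) is good for some candidate w' of this round then
            x ← Shorten(w', K) for the first such w'
            if x ≠ fail then return x
```

**Lemma 3.7.** *Round $N$ poses $\mathcal O(K)$ output queries with $\mathcal O(K^k\log K)$ symbols in total. Any word it returns is a counterexample of length at most $3(2K)^{k-1}$. If $|\mathcal H|\le n$, $N\ge2n$, and $\mathcal M$ changes state at most $2n$ times along the counterexample $w$, then the round returns with probability at least $1-K^{-k-1}$.*

### 3.4 Complexity Analysis

Our learner runs strategic $L^{\#}$ and replaces each counterexample $w$ by $\mathrm{Unpad}(\mathcal H,w)$.

**Theorem 3.8.** *Fix $k\ge6$. Without knowing $n$, this learner learns every target with at most $n$ states and $k$ inputs from every padding teacher. It poses at most $n$ equivalence queries, each with at most $n$ states. In expectation it uses $\mathcal O(n^2)$ output queries and $\mathcal O(n^{k+1}\log n)$ input symbols, regardless of the length of the counterexamples.*

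The proof uses padding only to bound the number of state changes of $\mathcal M$. If all cycles of the target are self-loops, the theorem therefore holds for every teacher.

## 4 Lower Bound Proofs

We first build a lock that one padded word always opens, but that short words rarely open. We then fit many such locks into one machine. The bounds hold even if the learner knows $n$ and $m$, has unlimited computing time, and receives the target's outputs with each counterexample.

Throughout, $I=\{0,\dots,k-1\}$, $\kappa=k-1$ and $O=\{0,1\}$. Unspecified transitions lead to an absorbing sink, and unspecified outputs are $0$.

### 4.1 Generating Long Counterexamples for Nested Locks

A *detector* is a deterministic automaton over $\{0,1\}$ with one final state, distinct from its initial state. It *fires* at the position where it first reaches the final state. We need a family of $t$ detectors and a bit string $\beta$ with two properties:

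- No two detectors fire at the same position of any bit string.
- Every detector fires on $\beta$.

We use two such families.

*Key detectors.* Let $t=2^b$ with $b\ge1$. For each $x\in\{0,1\}^b$, take the string-matching automaton that fires at the end of the first occurrence of $x$. It has $b$ non-final states [8]. Let $\beta$ be a de Bruijn word of length $t+b-1$, which contains every such $x$ [5].

*Counting detectors.* For each $x\in\{1,\dots,t\}$, take the chain with $x$ non-final states that fires at position $x$. Let $\beta=0^t$.

For $1\le j\le\kappa$, a detector defines a *gate of level $j$*. For each non-final detector state $r$, the gate has two states.

- In $(r,\mathsf{wait})$, every input smaller than $j$ is a self-loop, and input $j$ leads to $(r,\mathsf{read})$.
- In $(r,\mathsf{read})$, an input $c\in\{0,1\}$ is fed to the detector. If the detector moves to a non-final state $r'$, the gate moves to $(r',\mathsf{wait})$. If it fires, the gate is left.

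The gate is entered at the waiting state of the detector's initial state.

A *lock* consists of gates of levels $\kappa,\kappa-1,\dots,1$ in series, followed by a *tail*. The tail is a chain of $t$ states that advances on input $0$ and leads to an *exit* state. The *secret* of the lock is the choice of one detector per gate, so there are $t^{k-1}$ secrets. A word *opens* the lock if one of its prefixes leads from the entry of the first gate to the exit.

Define

$$W_0=0^t,\qquad W_j=\prod_{i=1}^{|\beta|}\bigl(j\,\beta_i\,W_{j-1}\bigr),\qquad W=W_\kappa .$$

**Lemma 4.1.**

*(a) A word $y$ opens the lock for at most $|y|/t$ secrets.*

*(b) The word $W$ opens the lock for every secret. If the first detector fires at position $i$ of $\beta$, then the exit is reached within the $i$-th copy of $W_{\kappa-1}$, after at most $2i+2(k-2)|\beta|+t$ state changes.*

*Proof.* (a) Let $y^{(j)}$ be the longest prefix of $y$ whose symbols are all at most $j$. Let $f_j(y)$ count the choices of detectors for levels $j,\dots,1$ under which $y$ reaches the exit from the entry of gate $j$. For $j=0$ we start at the tail. We prove $f_j(y)\le|y^{(j)}|/t$ by induction on $j$.

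We have $f_0(y)\le1$, with equality only if $y$ starts with $0^t$. For $j\ge1$, parse $y$ from the left as

$$y=v_0\;jc_1\;v_1\;jc_2\;v_2\cdots jc_\ell\;v_\ell\;y'.$$

Here each $v_i$ is the longest prefix of the remaining word whose symbols are smaller than $j$, each $c_i$ is a bit, and $y'$ starts with neither $j0$ nor $j1$. This parse does not depend on the secret, and the part before $y'$ is a prefix of $y^{(j)}$.

The gate feeds $c_1c_2\cdots c_\ell$ to its detector. If the detector does not fire, the run ends in the gate or in the sink. At most one detector fires at a given $c_i$. The rest of $y$ is then read from level $j-1$, and its longest prefix with symbols at most $j-1$ is $v_i$. By induction,

$$f_j(y)\le\sum_{i=1}^{\ell}|v_i|/t\le|y^{(j)}|/t.$$

(b) All symbols of $W_{j-1}$ are smaller than $j$. On $W_j$, gate $j$ therefore loops through the copies of $W_{j-1}$ and feeds $\beta$ to its detector. The detector fires just before a complete copy of $W_{j-1}$, to which induction applies. At the bottom, $W_0$ traverses the tail. Each bit fed to a detector causes two state changes, and the tail causes $t$. □

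### 4.2 A Lower Bound Symbol Complexity for All Learners

With key detectors, the gates of a lock have only $\mathcal O(\log t)$ states. The tail is large, but it holds no secret and can be shared between locks.

**Theorem 4.2.** *For every $k\ge3$ there are constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\ge n+h$, and let $A$ be a learner whose hypotheses have at most $h$ states on targets with at most $n$ states. Then*

$$\#inp\_symb(A,n,k,m)\ \ge\ c_0\cdot\frac{n\cdot\min\{m,n^k\}}{\log n}-h\cdot\bigl(\#equiv(A,n,k,m)+n\bigr).$$

*Proof.* Let $t=2^b$ be the largest power of two with $t\le n/(8k)$ and $(2t)^k\le m/2$. For large $n$ we have $t\ge2$. Set $s=\lfloor n/(4kb)\rfloor$. Then

$$t^k\ge\min\Bigl\{\Bigl(\frac{n}{16k}\Bigr)^k,\ \frac{m}{2\cdot4^k}\Bigr\},\qquad s\ge\frac{n}{8k\log n}.\tag{1}$$

**The targets.** Take $s$ locks with key detectors, sharing one tail, one exit $f$ and one sink. Add states $e_1,\dots,e_s$, with $e_1$ initial. From $e_i$, input $1$ enters lock $i$, and input $0$ leads to $e_{i+1}$ if $i<s$. Thus $u_i=0^{i-1}1$ is the only way to enter lock $i$.

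At $f$, all inputs smaller than $\kappa$ are self-loops, and $\kappa$ leads to a new state $f'$. From $f'$, inputs smaller than $\kappa$ return to $f$, and $\kappa$ leads to the sink with output $1$. The number of states is

$$s+2b(k-1)s+t+3\le \frac n2+\frac{n}{8k}+3\le n.$$

Consider $w_i=u_i\,W\,\kappa\kappa$. By Lemma 4.1(b), its run reaches $f$ within a copy of $W_{\kappa-1}$. The rest of that copy, and all later copies, loop at $f$. Each later pair $\kappa\beta_\ell$ leads to $f'$ and back, because $\beta_\ell\le1<\kappa$. Hence

$$\lambda^{\mathcal M}(w_i)=0\cdots01\quad\text{for every choice of secrets.}$$

Since $|\beta|\le2t-1$, the number of state changes on $w_i$ is at most

$$s+2(k-1)|\beta|+t+2\le s+4kt\le n.$$

Deleting the self-loops from $w_i$ thus leaves a word of length at most $n$ that starts with $u_i$ and produces a $1$. So $w_i$ is a padded counterexample for every hypothesis that outputs only zeros on words starting with $u_i$.

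Finally, $|W_0|+2\le2t$ and $|W_j|+2\le2t(|W_{j-1}|+2)$. This gives $|w_i|\le s+(2t)^k\le m$.

**The teacher.** Initially all locks are *unsolved*. To *probe* an unsolved lock with a word $y$ means to check whether $y$ opens it, and to mark it *solved* if so.

Output queries are answered truthfully. A query $u_iy$ with lock $i$ unsolved counts as a probe of that lock with $y$. If the probe fails, the answer consists of zeros.

Given a hypothesis $\mathcal H$, the teacher goes through the unsolved locks $i$ in increasing order.

1. If $\mathcal H$ outputs only zeros on all words starting with $u_i$, it returns $w_i$.
2. Otherwise it takes the first word $y$, ordered by length and then lexicographically, for which $\lambda^{\mathcal H}(u_iy)$ is not all zeros. Note that $|y|\le|\mathcal H|$. It probes lock $i$ with $y$. If the probe fails, it returns $u_iy$, which is then a short counterexample. If the probe succeeds, it moves on to the next unsolved lock.

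When no unsolved lock remains, the teacher accepts a correct hypothesis and otherwise returns a shortest counterexample. This is a padding teacher, and all its counterexamples have length at most $m$.

Let $S$ and $E$ be the numbers of symbols and equivalence queries in a run. Each equivalence query causes at most one failed probe, and there are at most $s$ successful probes overall. So the total length of all probes is at most

$$S+h(E+s).\tag{2}$$

**The cost of one lock.** Choose the $s$ secrets independently and uniformly. Fix $i$, the learner's random choices, and all secrets except that of lock $i$. There are finitely many targets, so with probability 1 the random choices are such that the learner finishes on all of them.

While lock $i$ is unsolved, its secret influences the dialogue only through the success or failure of probes. Hence there is a fixed sequence $y_1,y_2,\dots$ such that, for every secret, the probes of lock $i$ follow this sequence up to the first success. A success must occur before the teacher accepts.

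Order the $R=t^{k-1}$ secrets by the index of their first successful probe. Under the $\ell$-th secret, the words used to probe lock $i$ together open it for at least $\ell$ secrets. By Lemma 4.1(a), their total length is at least $\ell t$. The average over all secrets is at least $t(R+1)/2\ge t^k/2$.

Summing over the locks and using (2), we obtain

$$\mathbb E\bigl[S+h(E+s)\bigr]\ge s\,t^k/2.$$

For some fixed choice of secrets, the same inequality holds with the expectation over the learner's choices alone. The theorem follows from (1) and $s\le n$. □

Taking $h=n$ and combining this with Theorem 3.8 gives our main result.

**Corollary 4.3.** *Fix $k\ge6$ and let $n^k\le m\le\infty$. Among learners that pose at most $n^{k-1}$ hypotheses of at most $n$ states, the optimal expected symbol complexity against padding teachers is $\Omega(n^{k+1}/\log n)$ and $\mathcal O(n^{k+1}\log n)$.*

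For learners that pose at most $n$ hypotheses of at most $n$ states, the term subtracted in Theorem 4.2 is at most $2n^2$. They therefore need $\Omega(nm/\log n)$ symbols whenever $k\ge3$ and $Cn\log n\le m\le n^k$, for a sufficiently large constant $C$.

### 4.3 A Lower Bound When All Cycles Are Self-Loops

The targets in [11, Section 5.3] have no cycles other than self-loops, whereas key detectors have longer cycles. Counting detectors show that $k$ enters the exponent under that restriction too.

**Theorem 4.4.** *Let $k\ge2$, $t\ge1$, $n\ge2kt+2$ and $m\ge\max\{(t+2)^k,\ n+h\}$. Every learner $A$ whose hypotheses have at most $h$ states satisfies*

$$\#inp\_symb(A,n,k,m)\ge t^k/2-h\cdot\bigl(\#equiv(A,n,k,m)+1\bigr),$$

*even if the targets are restricted to machines whose only cycles are self-loops.*

*Proof.* Take one lock with counting detectors, and make its entry the initial state. Suppose its first detector counts to $x$. Let the exit be the entry of a further gate of level $\kappa$, which counts to $t+1-x$. The transitions that leave this gate by firing have output $1$ and lead to the sink. All cycles are self-loops, and the number of states is at most

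$$2(t+1)+2t(k-2)+t+1\le2kt+2.$$

The word $W\kappa0$ feeds $t+1$ bits in total to the two gates of level $\kappa$. By Lemma 4.1(b), its output is $0\cdots01$ for every secret. Its length is at most $(t+2)^k$, because $|W_0|+2=t+2$ and $|W_j|+2\le(t+2)(|W_{j-1}|+2)$. Its run changes state fewer than $n$ times, so it is a padded counterexample for any hypothesis that outputs only zeros.

Now apply the teacher and the counting argument of Theorem 4.2 with $s=1$, $u_1=\varepsilon$ and $w_1=W\kappa0$. □

For fixed $k$ and large $m$, the leading term is $\Omega(n^k)$. If the alphabet may grow, then $t=2$ and $n=4k+2$ make it $2^{(n-6)/4}$. Self-loop padding then forces exponentially many symbols from every learner with polynomially many hypotheses of polynomial size.

## 5 Conclusion and Future Work

We determined how far self-loop padding can be pushed as a lower bound technique for fixed $k\ge6$. Against learners with few small hypotheses, it makes the counterexample length unavoidable in the symbol complexity up to $m\approx n^k$. Longer padding raises the optimal cost by at most a factor $\mathcal O(\log^2n)$. In particular, the unbounded growth in $m$ that [11] proves for $L^{\#}$, in both queries and symbols, cannot be extended to all randomized learners by any padding teacher.

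Several gaps remain. The bounds in Corollary 4.3 differ by a factor $\log^2n$. The upper bound uses randomness and assumes $k\ge6$, and we have no matching upper bound when $m$ is much smaller than $n^k$. For targets whose only cycles are self-loops, we place the exponent only between $k$ and $k+1$. It would also be interesting to find the exponent when the teacher may insert cycles of bounded length. We do not address the question of [3] about the number of queries against unrestricted teachers.

## A Omitted Proofs

### Lemma 3.2

We show by induction on $p$ that $w[1..p]$ and the subsequence at $A_{\le p}$ lead $\mathcal P$ to the same state. If $p\in A$, both runs read the same symbol from the same state. If $p\notin A$, then $p\notin T$, so neither run moves. Both claims follow. □

### Lemma 3.3

We prove a more general statement by induction on the length of the word. If a word has at most $j$ distinct symbols, and its run from some state of $\mathcal P$ has $c$ changes, then the closure of these changes has at most $jc$ elements.

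This is clear for $c=0$. Otherwise let $uav$ be the factorization at the root, and let $c_u,c_a,c_v$ count the changes in its three parts. Some symbol of the word moves the starting state, and every symbol of the word occurs in $ua$. The run therefore cannot stay in the starting state throughout $ua$, so $c_u+c_a\ge1$. The word $u$ has at most $j-1$ distinct symbols. By induction, the closure has size at most

$$1+(j-1)c_u+jc_v\le j(c_u+c_a+c_v).\qquad\square$$

### Lemma 3.4

Following a left edge removes at least one symbol from the alphabet of the current factor. In the tree of a word with at most $j$ distinct symbols, a path from the root thus has at most $j-1$ left edges.

Give the root depth 1. A node of depth at most $e$ is determined by its depth and by which of the first $e-1$ steps go left. There are $e$ choices for the former and at most $e^{j-1}$ for the latter. So there are at most $e^j$ such nodes.

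Deleting $D$ leaves at most $|D|+1$ subtrees. All but at most one lie below a left edge, and so use at most $k-1$ symbols. The set $\mathrm{Near}(D,d)$ consists of $D$ and the nodes of depth at most $d-1$ in these subtrees. Its size is at most

$$|D|+|D|(d-1)^{k-1}+(d-1)^k\le|D|\,d^{k-1}+(d-1)^k.\qquad\square$$

### Lemma 3.5

Let $p_1<\dots<p_c$ be the elements of $A_{\le q}\setminus B$, and put

$$X_i=B_{\le q}\cup\{p_1,\dots,p_i\}\cup V\subseteq A.$$

Exactly one of $X_0$ and $X_c$ is good. Binary search finds an $i$ for which exactly one of $X_{i-1}$ and $X_i$ is good. Let $p=p_i$ and $V'=(X_i)_{>p}$. Then $X_i=A_{\le p}\cup V'$ and $X_{i-1}=A_{<p}\cup V'$. So $(p,V')$ is a certificate for $A$, and $p\notin B$. □

### Lemma 3.6

**Parameters.** We have $r_{J-1}\le K^{1/5}$. For $J=1$ this follows from $K\ge32$. For $J>1$ it follows from $r_{J-1}^{\,k-1}<K$ and $k\ge6$. Hence $r_J=r_{J-1}^2\le K$, and $d_0,\dots,d_J$ are integers between $1$ and $K$.

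**The algorithm is well defined.** By downward induction on $j$, every list returned by $\mathrm{Refine}(A,j)$ consists of certificates for $A$. In line 8 this is checked directly. In line 13 it follows from Lemma 3.5, provided that the assumption of that lemma holds in line 11.

Every call receives a good set $A$, so the assumption holds after line 4. In line 9, the pair $(p,V)$ is a certificate for $B$ but not for $A$. Thus exactly one of $B_{<p}\cup V$ and $B_{\le p}\cup V$ is good, while $A_{<p}\cup V$ and $A_{\le p}\cup V$ are both good or both not good. One of $q=p-1$ and $q=p$ therefore satisfies line 10, and the assumption holds again.

In line 12 we have $p'\in A\setminus B$, so $p'$ has at least $d_j$ ancestors outside $D$. Adding the $d_j$ highest ones keeps $D$ closed.

**Sizes.** In a call of level $j$ we always have $|D|\le r_jd_j=2K$. By Lemma 3.4,

$$|B|\le2Kd_j^{\,k-1}+d_j^{\,k}\le L_j,\qquad\text{where } L_j=\frac{3K(2K)^{k-1}}{r_j^{\,k-1}}.$$

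Also $|\mathrm{Top}(w,K)|\le K^k\le L_0$. So every call of level $j$ has $|A|\le L_{j-1}$. A word returned in line 5 is a counterexample of length at most $L_J\le3(2K)^{k-1}$.

**Cost.** The total number of loop iterations at level $j$ is at most

$$r_1r_2\cdots r_j=2^{2^{j+1}-2}=r_{j-1}^{\,4}/4.$$

Over all levels, this gives at most $r_{J-1}^{\,4}/2\le K^{4/5}/2$ iterations. Apart from its recursive call, an iteration poses $\mathcal O(z+\log K^k)=\mathcal O(\log K)$ queries, each on a subset of $A$. The number of queries is therefore $\mathcal O(K^{4/5}\log K)\subseteq\mathcal O(K)$. The number of symbols is at most

$$\mathcal O(\log K)\sum_{j=1}^{J}r_{j-1}^{\,4}L_{j-1}
=\mathcal O(K^k\log K)\sum_{j=1}^{J}r_{j-1}^{\,5-k}
=\mathcal O(K^k\log K),$$

where the last step uses $k\ge6$.

**Failure probability.** Suppose $k|T|\le K$. Then $|\mathrm{cl}(T)|\le K$ by Lemma 3.3.

Consider any execution of line 13, at level $j$. Each entry of $C$ whose position lies in $T$ added $d_j$ new elements of $\mathrm{cl}(T)$ to $D$. So at most $K/d_j=r_j/2$ of the $r_j$ entries have their position in $T$. Conditioned on everything before this execution, the probability that all $z$ sampled positions lie in $T$ is at most $2^{-z}$.

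Every call starts at least one iteration, so line 13 is executed at most $K/2$ times. Thus, except with probability $(K/2)\,2^{-z}=\frac12K^{-k-1}$, every sample contains a position outside $T$.

Shorten fails only if the outermost call returns a list. That list is one of the samples, and it consists of certificates for $\mathrm{Top}(w,K)$. Since $T\subseteq\mathrm{Top}(w,K)$, Lemma 3.2 shows that all its positions lie in $T$. This can happen only in the exceptional event. □

### Lemma 3.7

Since $k\ge6$, we have $K\ge32$. Testing the at most $2z$ candidates takes $\mathcal O(\log K)$ queries of length at most $K^k$. The bounds on cost and length now follow from Lemma 3.6.

Now assume the conditions of the last claim. Each change of $\mathcal P$ is a change of $\mathcal M$, a change of $\mathcal H$, or the step to $\bot$. The part of a candidate taken from $w$ has at most $N$ changes of $\mathcal M$ and at most $2N$ changes of $\mathcal H$. The suffix $y$ exists because $\mathcal H$ is minimal, and $|y|<n$ by Lemma 2.2. So every candidate has at most $3N+n\le4N$ changes of $\mathcal P$, and satisfies $k|T|\le K$. By Lemmas 3.2 and 3.3, $\mathrm{Top}(w',K)$ is good exactly if $w'$ is a counterexample.

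If $w$ is the only candidate, it is a counterexample. Otherwise, $\mathcal M$ takes a self-loop at no fewer than $N$ of the $2N$ positions from which $p$ is drawn. Except with probability $2^{-z}=K^{-k-2}$, some drawn $p$ is such a position. Then $\mathcal M$ responds to $y$ in the same way after $w[1..p-1]$ and after $w[1..p]$, whereas $\mathcal H$ responds differently. At least one of these two candidates is a counterexample.

By Lemma 3.6, the round fails to return with probability at most $K^{-k-2}+\frac12K^{-k-1}\le K^{-k-1}$. □

### Theorem 3.8

Every word passed to $L^{\#}$ is a counterexample. Hence there are at most $n$ equivalence queries, each with $|\mathcal H|\le n$. Along a padded counterexample, $\mathcal M$ changes state fewer than $n+|\mathcal H|\le2n$ times. So Lemma 3.7 applies to every call of Unpad, whatever happened before it, and each call terminates with probability 1.

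Let $N_0$ be the least power of two with $N_0\ge2n$, and call a round *late* if $N>N_0$. In one call, the rounds that are not late pose $\mathcal O(n)$ queries with $\mathcal O(n^k\log n)$ symbols. Any word they return has length $\mathcal O(n^{k-1})$.

A late round with parameter $K$ is reached with probability at most $(K/2)^{-k-1}$. The expected cost of all late rounds of one call, in symbols and in queries, is therefore at most

$$\sum_{K\text{ a power of two}}(K/2)^{-k-1}\cdot\mathcal O(K^k\log K)=\mathcal O(1).$$

The same sum bounds their contribution to the expectation of $\ell\log\ell$, and of $\ell$, where $\ell$ is the length of the returned word.

All calls of Unpad together thus use $\mathcal O(n^2)$ queries and $\mathcal O(n^{k+1}\log n)$ symbols in expectation. Let $m'$ be the maximum of $n$ and the lengths of the returned words. Then $\mathbb E[m']=\mathcal O(n^{k-1})$ and $\mathbb E[m'\log m']=\mathcal O(n^{k-1}\log n)$. By concavity, $\mathbb E[\log m']=\mathcal O(\log n)$.

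Applying Theorem 2.3 to each run with its value of $m'$ shows that $L^{\#}$ itself adds $\mathcal O(n^2)$ output queries and $\mathcal O(n^{k+1})$ symbols in expectation. □
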